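\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{A sharp time-dependent ellipticity condition for existence of equilibria in scalar time-inconsistent control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

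\begin{document}
\maketitle

\begin{abstract}
We consider scalar mean-field time-inconsistent control problems with bounded smooth data and uncontrolled volatility $\sigma(t,x)\ge a(t)$, where $a\ge0$ is continuous and has at most countably many zeros. We show that all these problems admit a relaxed open-loop equilibrium adapted to the driving Brownian motion if and only if, at each interior time, the path of $\int a\,dW$ is almost surely not Lipschitz. For $a(t)=|t-\tau|^{q}$ with $0<\tau<T$, this means $q\le1/2$. In particular, we construct a problem with $C^\infty$ data, whose volatility vanishes at a single instant, and which has no such equilibrium.
\end{abstract}

\section{Introduction}

A stochastic control problem is time-inconsistent when a control that is optimal at one date may cease to be optimal later. This occurs when the cost depends nonlinearly on a conditional expectation, as in mean-variance portfolio selection. Optimality is then replaced with an equilibrium between the successive selves of the controller. See \citet{EL}, \citet{Yong} and \citet{BKM} for closed-loop equilibria, and \citet{HJZ} and \citet{DH} for the open-loop equilibria studied here.

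\medskip

Beyond the linear-quadratic case, the existence of open-loop equilibria was addressed by \citet{NP}. Let $W$ be a standard Brownian motion with augmented filtration $(\F_t)_{t\in[0,T]}$, and let $\E_t=\E[\,\cdot\mid\F_t]$. They consider the cost functional
\begin{equation}\label{cost}
J(t,\xi,\mu)=\E_t\bigg[g\big(X_T,\E_t[\Psi(X_T)]\big)+\int_t^T\!\!\int_U h\big(s,X_s,\E_t[\Phi(X_s)],v\big)\mu_s(dv)ds\bigg],
\end{equation}
where $\mu$ is an adapted relaxed control and $X$ is the scalar diffusion
\begin{equation}\label{state}
dX_s=\int_U b(s,X_s,v)\mu_s(dv)ds+\sigma(s,X_s)dW_s,\qquad X_t=\xi .
\end{equation}
Their Corollary~2.5 states that an equilibrium exists when the data are bounded and smooth, and $\sigma(t,x)\ge\sigma_0$ for a constant $\sigma_0>0$. The equilibrium is obtained as a weak limit of solutions of $n$-person games. As the passage to the limit makes no use of $\sigma_0$, one might expect that ellipticity can be dropped.

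\medskip

In this paper we show that it cannot, and we find out how far it can be weakened. Let $a:[0,T]\to[0,\infty)$ be continuous with at most countably many zeros. In Corollary~\ref{threshold} we prove that the existence statement holds with $a(t)$ in place of $\sigma_0$ \emph{if and only if}, for every $\tau\in(0,T)$,
\begin{equation}\label{series}
\sum_{k\ge1}\exp\bigg(-\frac{c\,4^{-k}}{\int_{|t-\tau|\le2^{-k}}a(t)^2dt}\bigg)=\infty\qquad\text{for all }c>0 .
\end{equation}
Condition \eqref{series} is a form of Kolmogorov's test for upper functions. It says that the path of $\int a\,dW$ is almost surely not Lipschitz at $\tau$. When $\tau$ is the only zero of $a$, we obtain for example the following thresholds.
\begin{center}
\begin{tabular}{l|c}
$a(t)$ near $\tau$ & every problem has an equilibrium iff\\ \hline
$|t-\tau|^{q}$ & $q\le1/2$\\
$|t-\tau|^{1/2}\big(\log\log|t-\tau|^{-1}\big)^{-q}$ & $q<1/2$
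\end{tabular}
\end{center}

The main result is the counterexample of Theorem~\ref{nonexistence}. Whenever \eqref{series} fails at an isolated zero $\tau\in(0,T)$ of $a$, we construct a problem with $\sigma=a$ which has no equilibrium, whatever the initial state. Its drift is affine and its cost is convex in the control, and its mean-field term can be taken arbitrarily small. The mechanism is as follows. The selves acting after $\tau$ push the state away from $0$, and the noise is too weak to decide on which side it leaves, so the side must be known at time $\tau$. The selves acting before $\tau$ push against the side that they expect, which keeps it unpredictable until $\tau$. An equilibrium would thus require a martingale that jumps at $\tau$. Sufficiency of \eqref{series} is proved in Theorem~\ref{existence}.

\medskip

Theorem~\ref{existence} does not rely on Corollary~2.5 of \citet{NP}, and gives a new proof of it. This is of some use, because the original argument goes through their Lemma~A.3, by which weak convergence of $\mu^n_t(dv)dt$ would imply convergence of $\mu_t^n$ for a.e.\ $t$. This implication fails for the Rademacher functions. We make no claim about the convergence of $n$-person games.

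\medskip

Recent existence results concern closed-loop equilibria, with costs that depend on the initial time. \citet{WYZZ} and \citet{WZ} assume uniform ellipticity, and our fixed point argument on Young measures follows the same scheme as the latter. For degenerate diffusions, \citet{LMW} prove existence when the drift and the volatility both vanish on a closed set of states, outside of which the diffusion is elliptic. They also give a smooth example in which no equilibrium has a cost that is continuous in the initial pair. In contrast, Theorem~\ref{nonexistence} excludes all adapted controls, with no continuity or Markov requirement.

\medskip

The need for public randomization in discrete-time games with continuous actions was discovered by \citet{HRR}, and our example can be viewed as a diffusion counterpart of theirs. For the distinction between strong and weak solutions in related problems, see \citet{CDL} on mean field games, and \citet{WZh} for a path-dependent control problem without strong optimal control. Branching at an unstable point under weak noise is the Peano phenomenon of \citet{BB}; see also \citet{GO} for time-inhomogeneous equations.

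\medskip

We proceed as follows. After some preliminaries, Section~\ref{sec:ex} proves existence under \eqref{series}. Section~\ref{sec:non} contains the counterexample and the resulting characterization. The maximum principle and two technical lemmas are proved in the appendix.

\subsection*{Preliminaries}

Let $U\subset\R$ be compact, and let $\mathcal P(U)$ be the set of probability measures on $U$. For $\nu\in\mathcal P(U)$ we write $b(t,x,\nu)=\int_Ub(t,x,v)\nu(dv)$, and similarly for other functions of $v$. The following hypothesis is contained in Assumption~1 of \citet{NP}, and does not include ellipticity.

\begin{assumption}\label{A}
The functions $b(t,x,u)$, $\sigma(t,x)$, $h(t,x,y,u)$, $g(x,y)$, $\Phi(x)$, $\Psi(x)$ are differentiable in $x$ and $y$. They are bounded and uniformly continuous, together with these first order derivatives.
\end{assumption}

A relaxed control is a progressively measurable $\mathcal P(U)$-valued process. We denote by $\mu\otimes_{t,\eps}\mu^*$ the control equal to $\mu$ on $[t,t+\eps]$ and to $\mu^*$ elsewhere.

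\begin{definition}\label{defeq}
Let $\mu^*$ be a relaxed control, and let $X$ be the corresponding solution of \eqref{state} with $X_0=x_0$. We call $\mu^*$ an equilibrium control if, for every relaxed control $\mu$,
\begin{equation}\label{eq}
\lim_{\eps\downarrow0}\frac{J(t,X_t,\mu^*)-J(t,X_t,\mu\otimes_{t,\eps}\mu^*)}{\eps}\le0,\qquad\text{a.e. }t\in[0,T],\ \P\text{-a.s.}
\end{equation}
\end{definition}

We will see that for a.e.\ $t$ the limit exists almost surely along any sequence $\eps\downarrow0$, so that the mode of convergence plays no role. Given $\mu^*$, let $\Gamma_{t,s}$ solve
\[
d\Gamma_{t,s}=\Gamma_{t,s}\big(\partial_xb(s,X_s,\mu^*_s)ds+\partial_x\sigma(s,X_s)dW_s\big),\qquad\Gamma_{t,t}=1,
\]
and set
\begin{align*}
\dot g_t&=\partial_xg\big(X_T,\E_t[\Psi(X_T)]\big)+\Psi'(X_T)\,\E_t\big[\partial_yg\big(X_T,\E_t[\Psi(X_T)]\big)\big],\\
\dot h_{t,s}&=\partial_xh\big(s,X_s,\E_t[\Phi(X_s)],\mu^*_s\big)+\Phi'(X_s)\,\E_t\big[\partial_yh\big(s,X_s,\E_t[\Phi(X_s)],\mu^*_s\big)\big].
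\end{align*}
The adjoint process and the Hamiltonian are
\begin{equation}\label{adj}
p_{t,r}=-\E_r\bigg[\Gamma_{r,T}\,\dot g_t+\int_r^T\Gamma_{r,s}\,\dot h_{t,s}ds\bigg],\qquad t\le r\le T,
\end{equation}
and $H(t,x,\nu,p)=p\,b(t,x,\nu)-h(t,x,\Phi(x),\nu)$. The next result is the maximum principle of \citet{DH}, in the relaxed form of Theorem~1.4 in \citet{NP}. We recall its proof in the appendix, in order to check that ellipticity is not needed.

\begin{theorem}\label{MP}
Under Assumption~\ref{A}, $\mu^*$ is an equilibrium control if and only if $\mu^*_t$ maximizes $H(t,X_t,\cdot\,,p_{t,t})$ over $\mathcal P(U)$, for a.e.\ $t\in[0,T]$, $\P$-a.s.
\end{theorem}

Throughout, $a:[0,T]\to[0,\infty)$ is continuous, $Z$ is its zero set, and $N_t=\int_0^ta(s)dW_s$. For $\tau\in(0,T)$ and $k$ large we let
\[
v_k^-=\int_{\tau-2^{-k}}^\tau a(t)^2dt,\qquad v_k^+=\int_\tau^{\tau+2^{-k}}a(t)^2dt .
\]

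\begin{definition}
The time $\tau$ is rough if \eqref{series} holds. It is left-rough, resp.\ right-rough, if \eqref{series} holds with the integral replaced by $v_k^-$, resp.\ $v_k^+$.
\end{definition}

Since $v_k^\pm\le v_k^-+v_k^+\le2\max(v_k^-,v_k^+)$, a time is rough if and only if it is left-rough or right-rough. Any $\tau\notin Z$ is rough. We use the convention $\sgn0=-1$, and $C$ stands for a constant whose value may vary.

\section{Existence of equilibrium controls}\label{sec:ex}

\subsection{Construction of an equilibrium feedback}

The hypotheses of the next theorem are in force throughout Section~\ref{sec:ex}.

\begin{theorem}\label{existence}
Suppose that $Z$ is at most countable and that every $\tau\in(0,T)$ is rough. If Assumption~\ref{A} holds and $\sigma(t,x)\ge a(t)$ on $[0,T]\times\R$, then for every $x_0\in\R$ the problem \eqref{cost}-\eqref{state} admits an equilibrium control. It can be taken of the form $\mu^*_t=\alpha(t,X_t)$, with $\alpha$ a Borel function.
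\end{theorem}

\begin{proof}
Let $\mathcal A$ be the set of Borel maps $\alpha:[0,T]\times\R\to\mathcal P(U)$, identified when they agree a.e. It is a convex, compact and metrizable subset of the dual of $L^1([0,T]\times\R;C(U))$ with its weak* topology, see \citet{Val}.

Let $\alpha\in\mathcal A$, $t\in[0,T)\setminus Z$ and $x\in\R$. By Proposition~\ref{SDE} below, the equation
\begin{equation}\label{closed}
dX_s=b\big(s,X_s,\alpha(s,X_s)\big)ds+\sigma(s,X_s)dW_s
\end{equation}
has a unique strong solution with $X_t=x$. Let $p^\alpha(t,x)$ be the deterministic value of $p_{t,t}$ in \eqref{adj} for this solution and the control $\alpha(s,X_s)$. By Lemma~\ref{cont} below and dominated convergence, the function
\[
\Xi(\alpha',\alpha)=\int_0^T\!\!\int_\R H\big(t,x,\alpha'(t,x),p^\alpha(t,x)\big)e^{-|x|}dxdt
\]
is continuous on $\mathcal A\times\mathcal A$, and it is affine in $\alpha'$. The Kakutani-Fan-Glicksberg theorem therefore gives $\alpha\in\mathcal A$ which maximizes $\Xi(\cdot\,,\alpha)$. Comparing with a measurable pointwise maximizer, we see that
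\begin{equation}\label{argmax}
\alpha(t,x)\text{ maximizes }H\big(t,x,\cdot\,,p^\alpha(t,x)\big)\text{ for a.e. }(t,x).
\end{equation}

By Proposition~\ref{SDE}-b), \eqref{closed} has a strong solution $X$ with $X_0=x_0$. It is the state process of the relaxed control $\mu^*_t=\alpha(t,X_t)$. For $t\notin Z$, uniqueness from time $t$ shows that $p_{t,t}=p^\alpha(t,X_t)$ a.s. By Krylov's estimate \eqref{krylov}, $(t,X_t)$ avoids the exceptional set in \eqref{argmax} for a.e.\ $t$, a.s. We conclude by Theorem~\ref{MP}.
\end{proof}

It remains to justify the continuity property used above.

\begin{lemma}\label{cont}
The map $(\alpha,t,x)\mapsto p^\alpha(t,x)$ is well defined, bounded and continuous on $\mathcal A\times([0,T)\setminus Z)\times\R$.
\end{lemma}

\begin{proof}
Boundedness follows from Assumption~\ref{A}. Let $(\alpha_n,t_n,x_n)\to(\alpha,t,x)$, with arbitrary Borel representatives, and let $X^n,\mu^n,\Gamma^n$ and $X,\mu,\Gamma$ be the corresponding processes. States and linearized flows are extended as constants before their starting times.

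The drifts $b(\cdot,\cdot,\alpha_n)$ converge weak* to $b(\cdot,\cdot,\alpha)$. By Lemma~\ref{stab}-a) and uniqueness, $(W,X^n)\to(W,X)$ in law. Since $X$ is a function of $W$, this implies that $X^n\to X$ uniformly in probability. Next we apply Lemma~\ref{stab}-b) to $f_n=\int_U\varphi\,d\alpha_n$, with $\varphi$ in a countable dense subset of $C(U)$. It shows that $\one_{\{s\ge t_n\}}\mu^n_s(dv)ds$ converges weakly to $\one_{\{s\ge t\}}\mu_s(dv)ds$, in probability.

The exponential formula for $\Gamma^n$ now gives $\Gamma^n\to\Gamma$ uniformly in probability, and $\sup_s\Gamma^n_s$ is bounded in $L^2$. Hence $m^n_s=\E[\Phi(X^n_s)]$ and $c^n_s=\E[\Gamma^n_s\Phi'(X^n_s)]$ converge uniformly, and the terminal term in \eqref{adj} converges. Up to its sign, the other term equals
\[
\E\int_{t_n}^T\!\!\int_U\big(\Gamma^n_s\,\partial_xh+c^n_s\,\partial_yh\big)(s,X^n_s,m^n_s,v)\,\mu^n_s(dv)ds .
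\]
Its integrand converges in probability, uniformly in $(s,v)$, to a continuous function of $(s,v)$. Thus this term converges as well.
\end{proof}

\subsection{Equations with bounded drift and vanishing noise}

Let $\beta$ be a bounded Borel function, and let $K$ be a bound for $|\beta|$, $\sigma$ and $|\partial_x\sigma|$. We study the equation
\begin{equation}\label{E}
dX_t=\beta(t,X_t)dt+\sigma(t,X_t)dW_t .
\end{equation}
At a zero of $a$, solutions can branch from at most countably many points. Right-roughness removes these points, while left-roughness makes the solution miss them.

\begin{prop}\label{SDE}
\begin{enumerate}[a)]
\item If $s\in[0,T)\setminus Z$, then \eqref{E} has a pathwise unique strong solution on $[s,T]$ for every initial condition at time $s$.
\item For every $x_0$, \eqref{E} has a strong solution with $X_0=x_0$, even if $0\in Z$.
\end{enumerate}
\end{prop}

\begin{proof}
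$1)$ \emph{Reduction to one zero.} Call an open interval $I\subset(0,T)$ good if, for all $s<s'$ in $I$ with $s\notin Z$, the law of a weak solution on $[s,s']$ is determined by the law of $X_s$. Intervals disjoint from $Z$ are good, by Girsanov's theorem and the Lipschitz continuity of $\sigma$. An open interval which is covered by good intervals is good: subdivide $[s,s']$ at points outside $Z$, and condition successively.

Let $Z'\subset Z$ be the set of points of $(0,T)$ that lie in no good interval. It is countable and closed in $(0,T)$. If it is not empty, it has an isolated point $\tau$ by Baire's theorem. Then $(\tau-\eta,\tau)$ and $(\tau,\tau+\eta)$ are good for some $\eta>0$. We obtain a contradiction by showing that $(\tau-\eta,\tau+\eta)$ is good.

\smallskip\noindent
$2)$ \emph{Solutions started at $\tau$.} Fix $s'\in(\tau,\tau+\eta)$. Let $X,X'$ be independent weak solutions on $[\tau,s']$, with independent Brownian motions, started at $y\le y'$. Take $\tau<s<t\le s'$ with $s\notin Z$. Let $X''$ follow $X$ until the first time in $[s,s']$ at which $X=X'$, and follow $X'$ afterwards. Then $X''$ is a weak solution with $X''_s=X_s$, so $X''_t$ has the law of $X_t$. Moreover, $X''_t\le X'_t$ unless $X>X'$ on $[s,t]$. Letting $s\downarrow\tau$, we find
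\begin{equation}\label{comp}
\P(X_t>w)\le\P(X'_t>w)+\P\big(X>X'\text{ on }(\tau,t]\big),\qquad w\in\R .
\end{equation}

If $y<y'$, the last term vanishes by continuity. Hence, for fixed $(t,w)$, the sets of possible values of $\P(X_t>w)$ are ordered according to the starting point $y$, and only countably many of them contain two points. Taking $t$ and $w$ rational, we see that the marginals of $X$ are unique for $y$ outside a countable set $Q$. So is the law of $X$, because $(\tau,\tau+\eta)$ is good.

Suppose now that $\tau$ is right-rough and $y=y'$. The martingale part of $X-X'$ is a time-changed Brownian motion $B$, whose clock at time $t$ is at least $\int_\tau^ta^2$. This clock reaches $v_k^+$ at a time $\rho_k\in(\tau,\tau+2^{-k}]$, and
\[
X_{\rho_k}-X'_{\rho_k}\le B(v_k^+)+2K2^{-k}.
\]
By Lemma~\ref{gauss}-a) applied to $-B$, the right-hand side is negative for infinitely many $k$. The last term in \eqref{comp} vanishes again, and we may take $Q=\emptyset$.

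\smallskip\noindent
$3)$ \emph{Proof of a).} Consider a weak solution started at $s\in(\tau-\eta,\tau)\setminus Z$. Its law on $[s,\tau]$ is determined by that of $X_s$, by continuity of paths. We have $X_\tau\notin Q$ a.s., either because $\tau$ is right-rough and $Q=\emptyset$, or because $\tau$ is left-rough and Lemma~\ref{atom} below applies. Conditioning at time $\tau$ shows that $(\tau-\eta,\tau+\eta)$ is good. Therefore $Z'=\emptyset$, and uniqueness in law holds on $[s,T]$ for every $s\notin Z$.

We pass to pathwise uniqueness as in \S IX.3 of \citet{RY}. If $X,X'$ are solutions driven by the same Brownian motion, then $X-X'$ has no local time at $0$, since $\sigma$ is Lipschitz in $x$. By Tanaka's formula, $X\vee X'$ is a solution. When $X_s=X'_s$, it has the same law as $X$ and $X'$, hence $X=X'$. Weak existence follows from Lemma~\ref{stab}-a) by mollifying $\beta$, and the Yamada-Watanabe theorem yields a).

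\smallskip\noindent
$4)$ \emph{Proof of b).} Take $s_n\downarrow0$ outside $Z$. Let $X^n$ be the strong solution started at $(0,x_0)$ with drift $K$ on $[0,s_n)$ and $\beta$ on $[s_n,T]$. We have $X^{n+1}\le X^n$ on $[0,s_n]$ by the comparison theorem. This order persists after $s_n$, because $X^n\vee X^{n+1}$ is a solution that coincides with $X^n$ at time $s_n$. The sequence $(X^n)$ is monotone and tight, so it converges uniformly in probability. Its limit is adapted, and solves \eqref{E} by Lemma~\ref{stab}-a).
\end{proof}

The following lemma was needed in Step 3.

\begin{lemma}\label{atom}
Let $\tau$ be left-rough, and let $X$ be a weak solution of \eqref{E} on $[s,\tau]$, $s<\tau$. Then $\P(X_\tau=y)=0$ for every $y\in\R$.
\end{lemma}

\begin{proof}
Set $Y=X-y$, $t_k=\tau-2^{-k}$, $v_k=\int_{t_k}^\tau\sigma(t,y)^2dt\ge v_k^-$ and $e_k=2^{-k}+\sqrt{v_k}$. The process $W'=\int\sgn(Y)dW$ is a Brownian motion. Tanaka's formula gives
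\[
|Y_\tau|\ge|Y_{t_k}|-K2^{-k}+G_k+R_k,
\]
where $G_k=\int_{t_k}^\tau\sigma(t,y)dW'_t$ and $R_k=\int_{t_k}^\tau(\sigma(t,X_t)-\sigma(t,y))dW'_t$.

Since $|\sigma(t,X_t)-\sigma(t,y)|\le K|Y_t|$, Gronwall's inequality yields $\E_{t_k}[Y_t^2]\le C(|Y_{t_k}|+e_k)^2$ on $[t_k,\tau]$. Hence $\E_{t_k}[R_k^2]\le C2^{-k}(|Y_{t_k}|+e_k)^2$, and
\[
\P\big(|R_k|>|Y_{t_k}|+e_k\big)\le C2^{-k}.
\]
By the Borel-Cantelli lemma, a.s.\ $|Y_\tau|\ge G_k-(K+1)e_k$ for all large $k$. The sequence $(G_k)$ has the law of $(B(v_k))$ for a Brownian motion $B$. By Lemma~\ref{gauss}-a), the lower bound is positive for infinitely many $k$.
\end{proof}

\section{Non-existence of equilibrium controls}\label{sec:non}

In this section we consider problems of the form
\begin{equation}\label{ex}
\left\{\begin{array}{l}
dX_s=b(s,\mu_s)ds+a(s)dW_s,\qquad U=[-K,K],\medskip\\
\displaystyle J(t,X_t,\mu)=\E_t\bigg[\int_t^Th_0(s,X_s,\mu_s)ds\bigg]+\gamma\int_t^Th_1\big(s,\E_t[\cos X_s]\big)ds .
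\end{array}\right.
\end{equation}
This is \eqref{cost}-\eqref{state} with $\sigma=a$, $g=\Psi=0$, $\Phi=\cos$ and $h=h_0+\gamma h_1$.

\begin{theorem}\label{nonexistence}
Let $\tau\in(0,T)$ be an isolated zero of $a$ which is not rough. There exist $K>0$ and functions $b,h_0,h_1$ such that, for every $\gamma>0$ and $x_0\in\R$, the problem \eqref{ex} satisfies Assumption~\ref{A} and has no equilibrium control. The function $b$ is affine in $u$, the function $h_0$ is convex in $u$, and both are $C^\infty$ with bounded derivatives. If $a$ is $C^\infty$ on $(\tau,T]$, then $h_1$ is also $C^\infty$ with bounded derivatives.
\end{theorem}

\subsection{Construction of the control problem}

\subsubsection*{Constants and drift}

As $\tau$ is neither left-rough nor right-rough, Lemma~\ref{gauss}-b) provides $K>0$ such that
\begin{equation}\label{K}
\sum_k\P\bigg(\sup_{|t-\tau|\le2^{-k}}|N_t-N_\tau|\ge\frac K{16}\,2^{-k}\bigg)<\infty .
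\end{equation}
In particular, a.s.\ $|N_t-N_\tau|\le K|t-\tau|/8$ for all $t$ close to $\tau$. We fix $\ell\in(0,1/16]$ so small that $K\ell\le1/4$, that $[\tau-\ell,\tau+\ell]$ lies in $(0,T)$ and contains no other zero of $a$, and that
\begin{equation}\label{ell}
\P\big(|N_t-N_\tau|\le K(t-\tau)/8\text{ for all }t\in[\tau,T_1]\big)\ge\frac34,\qquad\text{where }T_1:=\tau+\ell .
\end{equation}
Let $\lambda:[0,T]\to[0,1]$ be smooth, with $\lambda=1$ on $[0,\tau+\ell/2]$ and $\lambda=0$ on $[T_1,T]$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,T_1]$ and $\vartheta(T)=2\pi$. We set
\[
b(t,u)=\lambda(t)u+\vartheta'(t).
\]

\subsubsection*{The time-consistent cost}

There is a smooth function $\delta$ on $(\tau,T]$ with $0<\delta(t)\le t-\tau$ such that, under any control,
\begin{equation}\label{layer}
\P\big(|\sin X_t|\le\delta(t)\mid\F_\tau\big)\le t-\tau,\qquad\tau<t\le T_1 .
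\end{equation}
Indeed, for $0<\eta<t-\tau$, $X_t$ is within $K\eta$ of $X_{t-\eta}+N_t-N_{t-\eta}$. The probability in \eqref{layer} is therefore at most
\[
C\big(\delta(t)+K\eta\big)\bigg(1+\Big(\int_{t-\eta}^ta^2\Big)^{-1/2}\bigg).
\]
Choosing first $\eta$ and then $\delta(t)$ small, we can make this bound as small as we wish, uniformly on each compact subset of $(\tau,T_1]$.

Let $\psi$ be smooth, odd and nondecreasing, with $\psi=1$ on $[1,\infty)$. For $t>\tau$ we define
\[
\bar u(t,x)=K\psi\bigg(\frac{\sin x}{\delta(t)}\bigg),\qquad h_0(t,x,u)=\frac{\kappa(t)}2\big(u-\bar u(t,x)\big)^2,
\]
and we let $h_0=0$ for $t\le\tau$. Here $\kappa=\sum_jc_j\varphi_j$, where $(\varphi_j)$ is a locally finite smooth partition of unity on $(\tau,T]$ with compact supports, and $c_j>0$ is so small that $c_j\varphi_j(u-\bar u)^2$ has $C^j$ norm at most $2^{-j}$. Thus $\kappa>0$ on $(\tau,T]$, and $h_0$ is $C^\infty$ with bounded derivatives on $[0,T]\times\R\times U$.

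\subsubsection*{The mean-field cost}

Consider the equation
\begin{equation}\label{Y}
dY_s=\lambda(s)\bar u(s,Y_s)ds+a(s)dW_s,\quad t\le s\le T_1,\qquad Y_t=x .
\end{equation}
It has a unique solution when $t>\tau$. The same holds when $t=\tau$ and $0<x<\pi$, since $\bar u=K$ near $(\tau,x)$. In these cases we set
\[
\zeta(t,x)=\E\big[e^{iY_{T_1}}\big]\in\mathbb C .
\]
On $(\tau,T_1]\times\R$ the function $\zeta$ is continuous and $2\pi$-periodic in $x$, and $\zeta(t,-x)=\overline{\zeta(t,x)}$. In particular,
\begin{equation}\label{sym}
\im\zeta(t,x)=0,\qquad x\in\pi\mathbb Z,\quad\tau<t\le T_1 .
\end{equation}
By the Markov property, the compact convex sets $\conv\zeta(t,\R)$ increase with $t$. Let $\mathcal C$ be their intersection over $t\in(\tau,T_1]$, and let $D$ be the interior of $\mathcal C$. The mean-field cost will act only when $\E_t[e^{iX_{T_1}}]$ lies in $D$. This is what lets it distinguish the selves before $\tau$ from those after $\tau$, although $h$ does not depend on the initial time.

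Choose $\chi\in C^\infty(\mathbb C)$ with $\chi>0$ on $D$, $\chi=0$ outside $D$, and $\chi(\bar z)=\chi(z)$. Set
\[
f(z)=\chi(z)\im z,\qquad G(z)=\frac1{2\pi}\int_0^{2\pi}\theta f(ze^{i\theta})d\theta .
\]
Both functions are smooth with compact support. As $f(\bar z)=-f(z)$, the mean of $f$ on each circle centered at $0$ vanishes, and integration by parts gives
\begin{equation}\label{Gf}
\frac d{d\eps}G(ze^{i\eps})\Big|_{\eps=0}=f(z).
\end{equation}
Fourier inversion on $\mathbb C=\R^2$, written in polar coordinates, reads
\[
G(z)=\int_0^{2\pi}F\big(\theta,\re(ze^{i\theta})\big)d\theta,\qquad F(\theta,y):=\frac1{4\pi^2}\re\int_0^\infty\widehat G(re^{-i\theta})e^{iry}\,r\,dr,
\]
and $F$ is smooth because $\widehat G$ is a Schwartz function. With $V(s)=\int_{T_1}^sa^2$ and $\varphi\in C_c^\infty(\R)$ equal to $1$ on $[-2,2]$, we define
\[
h_1(s,y)=\varphi(y)\,\vartheta'(s)\,F\big(\vartheta(s),e^{V(s)/2}y\big).
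\]
This function vanishes for $s\le T_1$, and the data have the regularity stated in Theorem~\ref{nonexistence}.

\subsubsection*{The adjoint process}

Given a relaxed control $\mu$ with state $X$, we write
\[
u_t=\int_Uv\,\mu_t(dv),\qquad z_t=\E_t\big[e^{iX_{T_1}}\big],\qquad M_t=\im z_t .
\]
The martingales $z$ and $M$ are bounded by $1$, and they are continuous because the filtration is Brownian. For $t\le T_1\le s$ and $\eps\in\R$ we have $\E_t[\cos(X_s+\eps)]=e^{-V(s)/2}\re(z_te^{i\eps}e^{i\vartheta(s)})$, hence
\[
\int_t^Th_1\big(s,\E_t[\cos(X_s+\eps)]\big)ds=G(z_te^{i\eps}).
\]
We differentiate at $\eps=0$ and use \eqref{Gf}. As $\Gamma\equiv1$, formula \eqref{adj} becomes
\begin{equation}\label{p}
p_{t,t}=-\gamma f(z_t)+\E_t\bigg[\int_{t\vee\tau}^T\kappa(s)\big(u_s-\bar u(s,X_s)\big)\partial_x\bar u(s,X_s)ds\bigg],\qquad t\le T_1 .
\end{equation}

\subsection{Proof of non-existence}

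\begin{proof}[Proof of Theorem~\ref{nonexistence}]
Suppose that $\mu$ is an equilibrium control. By Lemmas~\ref{before} and \ref{at} below, there is $m_0>0$ such that almost surely
\begin{align}
&u_t=-K\sgn M_t\quad\text{for a.e. }t\in[\tau-\ell,\tau]\text{ such that }M_t\ne0,\label{P1}\\
&M_\tau X_\tau\ge0\quad\text{and}\quad|M_\tau|\ge m_0\qquad\text{on }\{|X_\tau|\le1\}.\label{P2}
\end{align}
We show that these two properties are incompatible with the continuity of $M$.

Let $r_j=(2/3)^j\ell$ and $t_j=\tau-r_j$, and set
\[
R_j=\big\{|N_\tau-N_{t_j}|<Kr_j/3\big\},\qquad\eps_j=1-\P(R_j).
\]
The event $R_j$ is independent of $\F_{t_j}$. Each interval $(2^{-k-1},2^{-k}]$ contains at most two of the $r_j$, so $\sum_j\eps_j<\infty$ by \eqref{K}. Stopping $M$ at its first zero after $s$, we also have
\begin{equation}\label{neg}
M_s^-\le\P\big(M<0\text{ on }[s,\tau]\mid\F_s\big),\qquad s\le\tau .
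\end{equation}

Assume that $0\le X_{t_j}\le1/2$, that $R_j$ occurs, and that $M<0$ on $[t_{j+1},\tau]$. The drift is at least $-K$ on $[t_j,t_{j+1}]$, and it equals $K$ on $[t_{j+1},\tau]$ by \eqref{P1}. Hence
\[
0=-\frac{Kr_j}3+\frac{2Kr_j}3-\frac{Kr_j}3<X_\tau<\frac12+\frac{4Kr_j}3<1 .
\]
Since $M_\tau<0$, this contradicts \eqref{P2}. By \eqref{neg}, we get $\E_{t_j}[M^-_{t_{j+1}}]\le\eps_j$ on $\{0\le X_{t_j}\le1/2\}$. Symmetrically, $\E_{t_j}[M^+_{t_{j+1}}]\le\eps_j$ on $\{-1/2\le X_{t_j}\le0\}$. As $|M|=M+2M^-=-M+2M^+$, it follows that
\begin{equation}\label{step}
\E_{t_j}\big[|M_{t_{j+1}}|\big]\le|M_{t_j}|+2\eps_j\qquad\text{on }\{|X_{t_j}|\le1/2\}.
\end{equation}

For $k\ge1$, the event $A_k=\{|X_{t_k}|\le Kr_k/3\}$ has positive probability, by Girsanov's theorem on $[t_0,t_k]$. On $A_k\cap R_k$, having $M<0$ on $[t_k,\tau]$ would give $0<X_\tau<1$, again contradicting \eqref{P2}. By \eqref{neg} and symmetry, $|M_{t_k}|\le\eps_k$ on $A_k$.

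Let $n$ be the first index $j\ge k$ such that $|X_{t_j}|>1/2$, with $n=\infty$ and $t_\infty=\tau$ if there is none. Summing \eqref{step} and using the continuity of $M$ at $\tau$, we obtain
\[
\E_{t_k}\big[|M_{t_n}|\big]\le3\sum_{j\ge k}\eps_j\qquad\text{on }A_k .
\]
On $A_k$ we have $n=\infty$ as soon as $\sup_{[t_k,\tau]}|N-N_{t_k}|\le1/6$. This event is independent of $\F_{t_k}$, and has probability at least $1/2$ for large $k$. When $n=\infty$, \eqref{P2} gives $|M_\tau|\ge m_0$. Therefore $m_0/2\le3\sum_{j\ge k}\eps_j$ for all large $k$, which is impossible.
\end{proof}

In the next three lemmas, which establish \eqref{P1} and \eqref{P2}, $\mu$ is an equilibrium control of \eqref{ex}. We start with the selves acting after $\tau$.

\begin{lemma}\label{after}
We have $u_t=\bar u(t,X_t)$ for a.e.\ $t\in(\tau,T]$, a.s. Consequently, a.s.\ $z_t=\zeta(t,X_t)$ for all $t\in(\tau,T_1]$, and $z_\tau=\zeta(\tau,X_\tau)$ on $\{0<X_\tau<\pi\}$.
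\end{lemma}

\begin{proof}
Let $d_t=u_t-\bar u(t,X_t)$. By Theorem~\ref{MP}, for a.e.\ $t>\tau$ the measure $\mu_t$ is the Dirac mass at the projection of $\bar u(t,X_t)+\lambda(t)p_{t,t}/\kappa(t)$ onto $U$. Hence $|d_t|\le\lambda(t)|p_{t,t}|/\kappa(t)$, and $d=0$ a.e.\ on $[T_1,T]$.

Fix $t'\in(\tau,T_1)$. On $[t',T_1]$ the functions $\partial_x\bar u$ and $1/\kappa$ are bounded. For $t\in[t',T_1]$, comparing $X$ with the solution of \eqref{Y} started at $(t,X_t)$ gives
\[
|z_t-\zeta(t,X_t)|\le C\,\E_t\bigg[\int_t^{T_1}|d_s|ds\bigg].
\]
The function $f$ is Lipschitz, and $f(\zeta(t,X_t))=0$ by Lemma~\ref{curve}-b) below. Thus \eqref{p} yields $\E|d_t|\le C\int_t^{T_1}\E|d_s|ds$ for a.e.\ $t\in[t',T_1]$. By Gronwall's inequality $d=0$ on $[t',T_1]$, and we let $t'\downarrow\tau$. The remaining claims follow from uniqueness for \eqref{Y}.
\end{proof}

\begin{lemma}\label{before}
For every $t\in[\tau-\ell,\tau)$ we have $z_t\in D$ a.s., and \eqref{P1} holds.
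\end{lemma}

\begin{proof}
By Lemma~\ref{after}, $z_\tau=\E_\tau[\zeta(s,X_s)]$ for all $s\in(\tau,T_1]$. Hence $z_\tau\in\mathcal C$, and $z_t=\E_t[z_\tau]\in\mathcal C$.

By Girsanov's theorem, the conditional law of $X_s$ given $\F_t$ has full support for $t<s<\tau$. The same is true for $X_\tau$, because $|X_\tau-X_s|\le K(\tau-s)+|N_\tau-N_s|$ and $s$ can be taken close to $\tau$.

On the event $\{z_t\notin D\}$, the conditional law of $z_\tau$ is carried by a supporting line of $\mathcal C$ at $z_t$. By Lemma~\ref{curve}-a), this line contains $\zeta(\tau,x)$ for at most two values of $x\in(0,\pi)$. Since $z_\tau=\zeta(\tau,X_\tau)$ on $\{0<X_\tau<\pi\}$, this contradicts the full support property. Thus $z_t\in D$ a.s.

By \eqref{p} and Lemma~\ref{after}, we now have $p_{t,t}=-\gamma\chi(z_t)M_t$ with $\chi(z_t)>0$. As $H(t,x,u,p)=pu$ for $t<\tau$, \eqref{P1} follows from Theorem~\ref{MP} and Fubini's theorem.
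\end{proof}

\begin{lemma}\label{at}
Property \eqref{P2} holds with $m_0=\frac12\sin(K\ell/8)$.
\end{lemma}

\begin{proof}
We work on $\{|X_\tau|\le1\}$. For $t\in[\tau,T_1]$, let
\[
N'_t=\int_\tau^ta(s)\sgn(X_s)dW_s,\qquad\Lambda_t=\int_\tau^t\one_{\{|\sin X_s|\le\delta(s)\}}\frac{ds}{s-\tau}.
\]
The process $N'$ is independent of $\F_\tau$ and has the law of $N-N_\tau$. By \eqref{layer}, $\E_\tau[\Lambda_{T_1}]\le\ell\le1/16$. Consider the conditions
\begin{equation}\label{two}
|N'_t|\le K(t-\tau)/8\qquad\text{and}\qquad\Lambda_t\le1/4 .
\end{equation}
Almost surely, they hold for all $t$ close to $\tau$. By \eqref{ell} and Markov's inequality, the event $E$ that they hold on the whole of $[\tau,T_1]$ satisfies $\P(E\mid\F_\tau)\ge1/2$.

Until $|X|$ reaches $\pi/2$, Tanaka's formula and Lemma~\ref{after} give
\[
|X_t|=|X_\tau|+\int_\tau^t\lambda(s)|\bar u(s,X_s)|ds+N'_t+L_t,
\]
where $L$ is the local time at $0$ accumulated since $\tau$. We have $\int_\tau^t\lambda\ge(t-\tau)/2$, and $|\bar u(s,x)|=K$ when $|\sin x|\ge\delta(s)$. So the integral is at least $K(t-\tau)(1/2-\Lambda_t)$, and
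\begin{equation}\label{cone}
|X_t|\ge K(t-\tau)/8\qquad\text{whenever \eqref{two} holds at time }t .
\end{equation}
It follows that a.s.\ $X$ is nonzero, with a constant sign $S\in\{-1,1\}$, on some interval $(\tau,\tau+\eta)$ with $\eta>0$ random. By right-continuity of the filtration, $S$ is $\F_\tau$-measurable, and clearly $SX_\tau\ge0$.

On $E$, \eqref{cone} shows that $L$ stays equal to $0$, so $|X_t|\le1+9K\ell/8<\pi/2$. The level $\pi/2$ is then never reached, and $K(t-\tau)/8\le SX_t<\pi/2$ on $(\tau,T_1]$.

Let $\rho=\inf\{t>\tau:X_t\in\pi\mathbb Z\}$, so that $\rho>\tau$. By \eqref{sym} and Lemma~\ref{after}, $M_\rho=0$ on $\{\rho\le T_1\}$. On the event $\{\rho>T_1\}$, which contains $E$, we have $S\sin X_{T_1}>0$. Optional stopping gives
\[
SM_\tau=\E_\tau\big[S\sin X_{T_1}\one_{\{\rho>T_1\}}\big]\ge\sin(K\ell/8)\,\P(E\mid\F_\tau)\ge m_0 .\qedhere
\]
\end{proof}

Lemmas~\ref{after} and \ref{before} rest on the convexity of the curves $\zeta(t,\cdot)$. We prove it with the coincidence argument of \citet{KM}, applied to three particles on the circle.

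\begin{lemma}\label{curve}
\begin{enumerate}[a)]
\item Let $\tau<t\le T_1$ and $x_1<x_2<x_3<x_1+2\pi$, or let $t=\tau$ and $0<x_1<x_2<x_3<\pi$. Then the triangle $\zeta(t,x_1),\zeta(t,x_2),\zeta(t,x_3)$ has positive signed area.
\item For $\tau<t\le T_1$ and $x\in\R$ we have $\zeta(t,x)\notin D$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $Y^1,Y^2,Y^3$ solve \eqref{Y} from $x_1,x_2,x_3$, with independent Brownian motions. The signed area $\Delta(w_1,w_2,w_3)$ of a triangle is affine in each vertex, so the area in question is the expectation of $\Delta_*=\Delta(e^{iY^1_{T_1}},e^{iY^2_{T_1}},e^{iY^3_{T_1}})$.

Let $\rho>t$ be the first time at which two of the $Y^j$ coincide modulo $2\pi$. On $\{\rho\le T_1\}$, the strong Markov property shows that the conditional expectation of $\Delta_*$ at time $\rho$ equals
\[
\Delta\big(\zeta(\rho,Y^1_\rho),\zeta(\rho,Y^2_\rho),\zeta(\rho,Y^3_\rho)\big)=0 .
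\]
When there is no coincidence, the cyclic order is preserved and $\Delta_*>0$. This event has positive probability, by continuity on a short interval $[t,t']$ and Girsanov's theorem on $[t',T_1]$.

b) Let $x<x'<x+2\pi$. By a), the arc $\zeta(t,[x',x+2\pi])$ lies in a closed half-plane bounded by the line through $\zeta(t,x)$ and $\zeta(t,x')$. Let $x'\downarrow x$ along a sequence for which the inner unit normals converge. Then $\zeta(t,\R)$, and hence $\mathcal C$, lies in a closed half-plane having $\zeta(t,x)$ on its boundary.
\end{proof}

\noindent{\em Remark.}
We have only used that $(\F_t)$ satisfies the usual conditions, that $W$ is an $(\F_t)$-Brownian motion, and that all $(\F_t)$-martingales are continuous. Theorem~\ref{nonexistence} thus remains valid if the controls may also depend on an independent initial randomization and on additional independent Brownian motions.

\subsection{The existence threshold}

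\begin{corollary}\label{threshold}
Let $a:[0,T]\to[0,\infty)$ be continuous with at most countably many zeros. The following are equivalent:
\begin{enumerate}[i)]
\item For every compact $U$ and every $x_0$, each problem \eqref{cost}-\eqref{state} satisfying Assumption~\ref{A} and $\sigma(t,x)\ge a(t)$ admits an equilibrium control.
\item Condition \eqref{series} holds for every $\tau\in(0,T)$.
\item For every $\tau\in(0,T)$, we have $\displaystyle\limsup_{t\to\tau}\frac{|N_t-N_\tau|}{|t-\tau|}=\infty$ almost surely.
\end{enumerate}
If $a$ has finitely many zeros, the equivalence also holds with $\sigma(t,x)=a(t)$ in i).
\end{corollary}

\begin{proof}
The equivalence of $ii)$ and $iii)$ follows from Lemma~\ref{gauss} applied on each side of $\tau$, and $ii)\Rightarrow i)$ is Theorem~\ref{existence}.

Suppose that the series in \eqref{series} converges for some $\tau$ and $c$, so that $a(\tau)=0$. If $\tau$ is an isolated zero, Theorem~\ref{nonexistence} gives a problem with $\sigma=a$ and no equilibrium. In general, $\tau$ is the only zero of $\tilde a(t)=a(t)+(t-\tau)^2\ge a(t)$, and
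\[
\int_{|t-\tau|\le2^{-k}}\tilde a^2\le4\max\bigg(\int_{|t-\tau|\le2^{-k}}a^2,\ 2^{-5k}\bigg).
\]
The series for $\tilde a$ thus converges with the constant $4c$, and we apply Theorem~\ref{nonexistence} to $\tilde a$.
\end{proof}

For $a(t)=|t-\tau|^q$, the exponent in \eqref{series} is of order $-c\,2^{(2q-1)k}$. For the second example of the introduction, it is of order $-c(\log k)^{2q}$. This gives the thresholds announced there. With $a(t)=(t-\tau)^2$, all the data of Theorem~\ref{nonexistence} are $C^\infty$.

\medskip

\noindent{\em Remark.}
The proof of $i)\Rightarrow ii)$ does not use the countability of $Z$. We do not know whether $ii)$ implies $i)$ when $Z$ is uncountable.

\appendix
\section{Appendix}

We first recall the spike variation argument behind Theorem~\ref{MP}; see also Lemmas~2.2 and 2.3 in \citet{NP}.

\begin{proof}[Proof of Theorem~\ref{MP}]
Fix a relaxed control $\mu$. Set $\delta b_r=b(r,X_r,\mu_r)-b(r,X_r,\mu^*_r)$, and define $\delta h_r$ in the same way from $h(r,X_r,\Phi(X_r),\cdot)$. Let $X^\eps$ be the state under $\mu\otimes_{t,\eps}\mu^*$, and let
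\[
y^\eps_s=\int_t^{s\wedge(t+\eps)}\Gamma_{r,s}\,\delta b_r\,dr
\]
be the solution of the linearized equation. The Burkholder-Davis-Gundy and Gronwall inequalities give $\E_t[\sup_s|X^\eps_s-X_s|^4]\le C\eps^4$. With the uniform continuity of $\partial_xb$ and $\partial_x\sigma$, they also give $\E_t[\sup_s|X^\eps_s-X_s-y^\eps_s|^2]=o(\eps^2)$. These bounds are deterministic and only involve Assumption~\ref{A}. Moreover, $\E_t|\Phi(X_r)-\E_t[\Phi(X_r)]|\le C\sqrt\eps$ on $[t,t+\eps]$. A first order expansion of the cost then yields
\begin{align*}
J(t,X_t,\mu\otimes_{t,\eps}\mu^*)-J(t,X_t,\mu^*)
&=\E_t\bigg[y^\eps_T\,\dot g_t+\int_t^Ty^\eps_s\,\dot h_{t,s}ds+\int_t^{t+\eps}\delta h_rdr\bigg]+o(\eps)\\
&=\E_t\bigg[\int_t^{t+\eps}(\delta h_r-p_{t,r}\,\delta b_r)dr\bigg]+o(\eps).
\end{align*}
The process $r\mapsto p_{t,r}$ is bounded and continuous. By Fubini's theorem, a.e.\ $t$ is almost surely a Lebesgue point of $\delta b$ and $\delta h$. For such $t$, conditional dominated convergence shows that the limit in \eqref{eq} exists and equals
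\[
H(t,X_t,\mu_t,p_{t,t})-H(t,X_t,\mu^*_t,p_{t,t}).
\]
This proves sufficiency. For necessity, take for $\mu$ the constant Dirac masses at the points of a countable dense subset of $U$.
\end{proof}

The next lemma is the version of Kolmogorov's test that we have used.

\begin{lemma}\label{gauss}
Let $B$ be a Brownian motion, let $(v_k)$ be a positive nonincreasing sequence tending to $0$, and let $q_k=4^{-k}/v_k$.
\begin{enumerate}[a)]
\item If $\sum_ke^{-cq_k}=\infty$ for all $c>0$, then $\limsup_kB(v_k)/(2^{-k}+\sqrt{v_k})=+\infty$ a.s.
\item Otherwise, $\sum_k\P\big(\sup_{v\le v_k}|B(v)|\ge L2^{-k}\big)<\infty$ for $L$ large enough.
\end{enumerate}
\end{lemma}

\begin{proof}
The $k$-th probability in b) is at most $2e^{-L^2q_k/2}$, which proves b).

For a), suppose first that $q_k\le1$ for infinitely many $k$. For these $k$, the ratio exceeds $L$ with probability at least $\P(B(1)>2L)$. We conclude by Fatou's lemma and Blumenthal's zero-one law.

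Suppose now that $q_k>1$ for all $k\ge k_0$, and let $I=\{j\ge k_0:v_{j+1}\le v_j/2\}$. For $k\ge k_0$ outside $I$ we have $q_{k+1}<q_k/2$. Hence for each $k\ge k_0$ there is a first $j\ge k$ in $I$, and $q_k\ge2^{j-k}q_j\ge q_j+j-k$. This gives
\[
\sum_{j\in I}e^{-cq_j}\ge(1-e^{-c})\sum_{k\ge k_0}e^{-cq_k}=\infty,\qquad c>0 .
\]
The increments $B(v_j)-B(v_{j+1})$, $j\in I$, are independent with variance at least $v_j/2$. They exceed $L2^{-j}$ with probability at least $C^{-1}e^{-2L^2q_j}$. By the second Borel-Cantelli lemma, $\limsup_k2^k|B(v_k)|=\infty$ a.s. Symmetry and the zero-one law remove the absolute value, and $\sqrt{v_k}<2^{-k}$ completes the proof.
\end{proof}

Finally, we need the stability of \eqref{E} under weak convergence of the drift, in the setting of Section~\ref{sec:ex}. We use the following classical facts on a compact interval $[t_0,t_1]$ disjoint from $Z$. Every It\^o process with drift bounded by $K$ and diffusion coefficient $\sigma(t,X_t)$ satisfies
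\begin{equation}\label{krylov}
\E\int_{t_0}^{t_1}|\varphi(t,X_t)|dt\le C\|\varphi\|_{L^4((t_0,t_1)\times\R)},
\end{equation}
and It\^o's formula applies to it for functions in $W^{1,2}_4$; see Chapter~2 of \citet{Kry}. The problem $\partial_tw+\frac12\sigma^2\partial_x^2w=\varphi$, $w(t_1,\cdot)=0$, defines a bounded linear map $\varphi\mapsto w$ from $L^4$ to $W^{1,2}_4$, and the $W^{1,2}_4$ norm controls H\"older norms of $w$ and $\partial_xw$; see \S IV.9 and Lemma~II.3.3 in \citet{LSU}.

\begin{lemma}\label{stab}
Let $\beta_n,\beta,f_n,f$ be uniformly bounded Borel functions such that $\beta_n\to\beta$ and $f_n\to f$ weak* in $L^\infty([0,T]\times\R)$. Let $(s_n,x_n)\to(s,x)$, and let $(W^n,X^n)$ be a weak solution of \eqref{E} with drift $\beta_n$ on $[s_n,T]$, with $X^n=x_n$ on $[0,s_n]$.
\begin{enumerate}[a)]
\item The sequence $(W^n,X^n)$ is tight, and each limit point is a weak solution of \eqref{E} with drift $\beta$ started at $(s,x)$.
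\item If $X^n\to X$ uniformly in probability on a common probability space, then for every $t>s$ we have $\int_{s_n}^tf_n(r,X^n_r)dr\to\int_s^tf(r,X_r)dr$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Tightness holds because the coefficients are bounded. We prove b) first. As $Z$ is closed and has measure zero, it suffices to consider integrals over a compact interval $[t_0,t_1]\subset(s,T]\setminus Z$. By tightness, we may also assume that $f_n$ and $f$ vanish outside a fixed compact set.

Estimate \eqref{krylov} holds uniformly for the $X^n$, hence also for $X$. Approximating $f$ in $L^4$ by continuous functions, we get $\int_{t_0}^{t_1}f(r,X^n_r)dr\to\int_{t_0}^{t_1}f(r,X_r)dr$ in probability. Next, let $w_n$ solve the above parabolic problem with $\varphi=f_n-f$. Then $w_n\to0$ weakly in $W^{1,2}_4$. Therefore $w_n$ and $\partial_xw_n$ are uniformly bounded and tend to $0$ locally uniformly. By It\^o's formula,
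\[
\int_{t_0}^{t_1}(f_n-f)(r,X^n_r)dr=-w_n(t_0,X^n_{t_0})-\int_{t_0}^{t_1}\partial_xw_n(r,X^n_r)dX^n_r,
\]
which tends to $0$ in probability. This proves b).

For a), we use the Skorokhod representation along a convergent subsequence. The drift terms converge by b) with $f_n=\beta_n$, and the stochastic integrals converge because $\sigma$ is bounded and continuous.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem[Bafico and Baldi(1982)]{BB}
R.~Bafico and P.~Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics}, 6:279--292, 1982.

\bibitem[Bj\"ork et~al.(2017)]{BKM}
T.~Bj\"ork, M.~Khapko, and A.~Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21:331--360, 2017.

\bibitem[Carmona et~al.(2016)]{CDL}
R.~Carmona, F.~Delarue, and D.~Lacker. Mean field games with common noise. \emph{Ann. Probab.}, 44:3740--3803, 2016.

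\bibitem[Djehiche and Huang(2016)]{DH}
B.~Djehiche and M.~Huang. A characterization of sub-game perfect equilibria for SDEs of mean-field type. \emph{Dyn. Games Appl.}, 6:55--81, 2016.

\bibitem[Ekeland and Lazrak(2006)]{EL}
I.~Ekeland and A.~Lazrak. Being serious about non-commitment: subgame perfect equilibrium in continuous time. arXiv:math/0604264, 2006.

\bibitem[Gradinaru and Offret(2013)]{GO}
M.~Gradinaru and Y.~Offret. Existence and asymptotic behaviour of some time-inhomogeneous diffusions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:182--207, 2013.

\bibitem[Harris et~al.(1995)]{HRR}
C.~Harris, P.~Reny, and A.~Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica}, 63:507--544, 1995.

\bibitem[Hu et~al.(2012)]{HJZ}
Y.~Hu, H.~Jin, and X.Y.~Zhou. Time-inconsistent stochastic linear-quadratic control. \emph{SIAM J. Control Optim.}, 50:1548--1572, 2012.

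\bibitem[Karlin and McGregor(1959)]{KM}
S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.}, 9:1141--1164, 1959.

\bibitem[Krylov(1980)]{Kry}
N.V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem[Ladyzhenskaya et~al.(1968)]{LSU}
O.A.~Ladyzhenskaya, V.A.~Solonnikov, and N.N.~Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem[L\"u et~al.(2026)]{LMW}
Q.~L\"u, B.~Ma, and H.~Wang. Well-posedness of degenerate equilibrium Hamilton-Jacobi-Bellman equations. arXiv:2612.35173, 2026.

\bibitem[Nguwi and Privault(2022)]{NP}
J.Y.~Nguwi and N.~Privault. A constructive approach to existence of equilibria in time-inconsistent stochastic control problems. \emph{SIAM J. Control Optim.}, 60:674--698, 2022. Statements and numbering are quoted from arXiv:2104.14334.

\bibitem[Revuz and Yor(1999)]{RY}
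D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Valadier(1994)]{Val}
M.~Valadier. A course on Young measures. \emph{Rend. Istit. Mat. Univ. Trieste}, 26 (suppl.):349--394, 1994.

\bibitem[Wang and Zhang(2017)]{WZh}
H.~Wang and J.~Zhang. Forward backward SDEs in weak formulation. arXiv:1712.08982, 2017.

\bibitem[Wang et~al.(2026)]{WYZZ}
Z.~Wang, X.~Yu, J.~Zhang, and Z.~Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.

\bibitem[Wang and Zhou(2026)]{WZ}
Z.~Wang and Z.~Zhou. Existence of relaxed equilibrium for time-inconsistent mean field games: a set-valued fixed point approach. arXiv:2608.24016, 2026.

\bibitem[Yong(2012)]{Yong}
J.~Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields}, 2:271--329, 2012.

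\end{thebibliography}

\end{document}
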